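# Approximation Schemes for Designing and Scoring Recursive Algorithms Under Runtime Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive algorithm must decide how to handle each subproblem it meets (e.g., which pivot or branching rule to use). To minimize expected runtime, we can optimize each subroutine separately. Decision theory instead recommends maximizing expected utility, and then the best choice depends on the elapsed time and on the entire call stack. We show that this problem nevertheless has an efficient approximation scheme. We are given a captime $\kappa$ and a probabilistic model of size $n$, with recursion of unrestricted depth and no return values. In time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(n,\log\kappa)$ we compute a list of policies. For every nonincreasing, $[0,1]$-valued utility function that vanishes at $\kappa$, one of these comes within $\epsilon$ of the best adaptive policy when granted $\epsilon\kappa$ extra time. For a fixed continuous utility function, no extra time is needed. We also give a deterministic, fully polynomial scheme for scoring a given recursive algorithm. It allows finitely many return values, needs no extra time, and has relative error $\epsilon$ up to an exponentially small additive term. Finally, unless $\mathrm P=\mathrm{NP}$, the design scheme can neither be made fully polynomial nor be extended to return values.

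## 1. Introduction

Suppose that we are assembling a solver that splits a problem into subproblems and has several methods available for each one. We know how long each method tends to take and which further subproblems it tends to create. Which method should each call use? If we care about average runtime, the answer is simple: every call should minimize its own average. Other preferences do not decompose in this way.

**Example 1.1 (Motivation).** Method $A$ solves a subproblem in exactly 4 minutes. Method $B$ takes 1 minute or 9 minutes with equal probability. We have 5 minutes. With one subproblem, $A$ always succeeds and is clearly better. With two subproblems, using $A$ twice never succeeds, using $B$ twice succeeds with probability $1/4$, and using each once succeeds with probability $1/2$.

The right method thus depends on the time remaining and on the work still pending. With a captime of $\kappa$, the pending work can be a stack of about $\kappa$ calls. Dynamic programming over such stacks takes time doubly exponential in the number of digits of $\kappa$.

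Graham et al. (2023a) argue from axioms that algorithms should be compared by the expectation of a bounded, decreasing utility function of runtime. Their main motivation is automated algorithm design. Later work gives configuration procedures for this objective, which treat candidate algorithms as black boxes and sample their runtimes (Graham et al., 2023b; Graham & Leyton-Brown, 2024; Graham et al., 2025). This leaves open whether we can efficiently *construct* a nearly best algorithm from its parts. Lagoudakis & Littman (2000) posed recursive algorithm selection of this kind as a Markov decision problem, with expected runtime as the objective.

The standard models for the question are recursive Markov chains, probabilistic pushdown automata, and their controlled versions (Esparza et al., 2004; Etessami & Yannakakis, 2009, 2015). When calls return no values, expected runtime can be minimized by linear programming (Etessami et al., 2008). The best halting probability can also be approximated in polynomial time (Etessami et al., 2020), which handles exponential utility. In both cases there is an optimal policy that ignores the clock and the stack. For runtime distributions, general tail bounds are known (Brázdil et al., 2015). Exact answers are hard even without recursion: the probability of meeting a deadline is PP-hard to compute (Haase & Kiefer, 2015), and finding an optimal action is EXPTIME-complete (Balaji et al., 2019).

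Approximation schemes for general utilities or relaxed deadlines exist in stochastic combinatorial optimization (Bhalgat et al., 2011; Li & Deshpande, 2011; Li & Yuan, 2013; Fu et al., 2018). They concern polynomially many items or stages. A recursive program can make exponentially many calls, so an error that is harmless in one call can overwhelm a run. We know of no earlier polynomial-time scheme for recursive programs under general utilities.

This paper gives such schemes. In Section 2 we define the model. In Section 3 we give our main result, an approximation scheme for designing algorithms without return values. It reduces the problem to a number of linear programs that depends only on the accuracy, and it needs a small extension of the deadline when the utility function is discontinuous. In Section 4 we show how to score a given algorithm in fully polynomial time, with return values and with no such extension. In Section 5 we show that three restrictions in these results are necessary unless $\mathrm P=\mathrm{NP}$.

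## 2. Recursive Algorithms and Their Utilities

We describe a space of designs by a program in which some choices have been left open.

**Definition 2.1 (Template).** A *template* has a finite set of procedures, a finite set of register values, an initial procedure $X_0$, and an initial register value. Each pair of a procedure and a register value has a nonempty finite set of *actions*. An action is an explicitly listed rational distribution over tuples $(d,q,Y,Z)$. Here $d\ge1$ is an integer written in binary, $q$ is a register value, and each of $Y,Z$ is a procedure or the empty call $\varnothing$.

A call to a procedure selects an action and draws $(d,q,Y,Z)$ from it. It spends $d$ units of time, writes $q$ to the register, calls $Y$, and then calls $Z$. The runtime $t$ is the time until the initial call returns, and is infinite if it never does.

A *policy* selects the actions. It may use the whole history and may toss coins, and its own bookkeeping is not charged to the runtime. A template with only one action in each situation is a *recursive algorithm*; this is a probabilistic pushdown automaton with durations.

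The register lets calls return values. A template with a single register value is *context-free*; this is a single-exit recursive Markov decision process. We write $n$ for the encoding length of a template.

**Example 2.2 (Divide and conquer).** To model sorting random inputs, we use one procedure for each input length. A quicksort action makes two calls of random lengths, a mergesort action splits evenly, and an insertion sort action makes no calls.

**Example 2.3 (Tree search).** To model exhaustive search, we let procedures be classes of search nodes and let actions be branching rules. A class may recur among its own descendants. When nodes have about one child on average, the stack can become exponentially deep in $n$.

A *utility function* is a nonincreasing $u:[0,\infty]\to[0,1]$ with $u(\infty)=0$. We set $u(t)=u(0)$ for $t<0$. As in Graham et al. (2023a), $u$ may already include an average over uncertain captimes. We say that $u$ has *captime* $\kappa$, a positive integer, if $u(\kappa)=0$. The best achievable score is
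$$\mathrm{OPT}(u)=\sup_\pi\ \mathbb E_\pi[u(t)],$$
where $\pi$ ranges over all policies.

## 3. Designing Algorithms to Maximize Expected Utility

Our main theorem shows that a call needs only a bounded amount of information about the clock and the stack, and that we can compute how to use it.

**Theorem 3.1.** *Given a context-free template, a captime $\kappa$, and $\epsilon\in(0,1)$, we can deterministically compute, in time $2^{\mathrm{poly}(1/\epsilon)}\,\mathrm{poly}(n,\log\kappa)$, a list of $2^{\mathrm{poly}(1/\epsilon)}$ policies with the following property. For every utility function $u$ with captime $\kappa$, some listed policy $\sigma$ satisfies*
$$\mathbb E_\sigma\big[u(t-\epsilon\kappa)\big]\ \ge\ \mathrm{OPT}(u)-\epsilon .$$
*This policy is identified by $\mathrm{poly}(1/\epsilon)$ values of $u$. Each listed policy keeps one counter with $O(1/\epsilon^3)$ values and gives each call one of $2^{\mathrm{poly}(1/\epsilon)}$ labels.*

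In particular, each listed policy is itself a recursive algorithm, measured in a finer unit of time.

The proof is in Appendix A. We first replace time by a random clock with boundedly many ticks, a device used by Carr (1998). The stack then matters to a call only through a short vector, which gives the value of returning with each number of ticks left. We cannot simply round this vector at every call, because exponentially many rounding errors would accumulate.

Instead, when $Y$ is called with $Z$ pending, we toss a coin. With probability $1-s$, the call $Y$ ignores $Z$. With probability $s$, it acts as though $Z$ were $1/s$ times as harmful. By convexity this can only overestimate the optimal value, much as information relaxations (Brown et al., 2010) and grid bounds (Lovejoy, 1991) do. It also turns the nonlinear optimality equations into a bounded sequence of linear programs.

The remaining danger is that the policy exploits the coins, since among exponentially many branches some will have very unrepresentative tosses. A potential argument bounds this effect independently of the template.

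### 3.1. The Case of Continuous Utility Functions

The maximum-entropy utility functions of Graham et al. (2023a), including the uniform, Pareto, log-Laplace and log-normal ones, are all continuous. For such functions we need neither extra time nor a finite captime.

**Corollary 3.2.** *Fix a continuous utility function $u$ with $u(t)\to0$ as $t\to\infty$, and fix $\epsilon>0$. Given a context-free template and an integer time scale $\kappa_0\ge1$, we can compute a policy that maximizes $\mathbb E[u(t/\kappa_0)]$ to within an additive $\epsilon$ in time $c\cdot\mathrm{poly}(n,\log\kappa_0)$. Only the constant $c$ depends on $u$ and $\epsilon$.*

### 3.2. The Case of an Unknown Captime

The list in Theorem 3.1 does not depend on $u$, so we can compute it before we know our preferences. Mixtures of its members approximately dominate every achievable runtime distribution. We write $F_\pi$ for the runtime CDF of policy $\pi$.

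**Corollary 3.3.** *In the setting of Theorem 3.1, for every policy $\pi$ there is a mixture $\sigma$ of the listed policies such that $F_\sigma(x+\epsilon\kappa)\ge F_\pi(x)-\epsilon$ for all $x<\kappa$.*

The same list therefore serves a decision maker who maximizes the worst-case score over a set of captime distributions supported below $\kappa$.

## 4. Computing Expected Utility Without Sampling

We now turn to scoring an algorithm that has already been designed. Graham et al. (2023a) estimate scores from capped runs, each of which can take as long as the captime. Given a model of the algorithm, we can instead take time polynomial in the logarithm of the captime.

**Theorem 4.1.** *Given a recursive algorithm, which may use its register, a captime $\kappa$, and $\epsilon,\tau\in(0,1)$, we can deterministically compute, in time $\mathrm{poly}(n,\log\kappa,1/\epsilon,\log(1/\tau))$, an explicit distribution $\nu$ on $\{0,\dots,\kappa\}$ such that*
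$$\Big|\,\mathbb E_\nu[f]-\mathbb E\big[f(\min\{t,\kappa\})\big]\Big|\ \le\ \epsilon\,\mathbb E\big[f(\min\{t,\kappa\})\big]+\tau$$
*for every nonincreasing or nondecreasing $f:[0,\kappa]\to[0,1]$.*

One computation thus gives the score under every utility function with captime $\kappa$, including sharp deadlines. It also gives timeout probabilities with small relative error, even when they are exponentially small.

The proof is in Appendix A. We express the runtime distribution by a small circuit of mixtures and convolutions, grouping call trees by Strahler number as in the analysis of Newton's method by Esparza et al. (2010). We then compress the distribution at each gate, in the spirit of approximate knapsack counting (Gopalan et al., 2011).

A gate can be used exponentially often, so the compression must be accurate for *all convolution powers at once*. We treat small and large powers separately, as Daskalakis & Papadimitriou (2015) do for sums of indicators.

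## 5. The Limits of Approximation

Theorem 3.1 is exponential in a power of $1/\epsilon$ and excludes return values, and Theorem 4.1 has an additive term $\tau$. None of these features can simply be dropped.

**Theorem 5.1.** *The following problems are NP-hard.*

1. *Approximating $\mathrm{OPT}(u)$ for a context-free template to within an inverse-polynomial additive error, even when the captime is polynomial in $n$ and $u(t)=u(\lceil t\rceil)$ is given as a table.*
2. *Distinguishing a maximum halting probability of $1$ from one of at most $0.9$ for a template with a register, even when all halting runs have the same, polynomial length.*
3. *Approximating $\Pr(t<\kappa)$ within a factor of 2, as a floating-point number, for a context-free recursive algorithm.*

The proof is in Appendix A. Extra time has no effect in the first case when $\epsilon<1/\kappa$, and it has no effect in the second case. Moreover, Theorem 4.1 can score any recursive algorithms that a design scheme outputs. So unless $\mathrm P=\mathrm{NP}$, Theorem 3.1 holds neither with polynomial dependence on $1/\epsilon$ nor for templates with a register.

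## 6. Conclusion

Under expected utility, subroutines can no longer be optimized one at a time. We have shown that context-free designs can still be approximately optimized in polynomial time for each fixed accuracy, using boundedly many versions of each procedure. We have also shown that recursive algorithms with return values can be scored in fully polynomial time.

Both results assume an explicit probabilistic model, and the constants in the design scheme are far too large for direct use. We do not know whether the extra time $\epsilon\kappa$ can be removed from Theorem 3.1 for discontinuous utility functions.

## References

Balaji, N., Kiefer, S., Novotný, P., Pérez, G. A., and Shirmohammadi, M. On the complexity of value iteration. *ICALP*, 2019.

Bhalgat, A., Goel, A., and Khanna, S. Improved approximation results for stochastic knapsack problems. *SODA*, 2011.

Brázdil, T., Kiefer, S., Kučera, A., and Hutařová Vařeková, I. Runtime analysis of probabilistic programs with unbounded recursion. *J. Comput. Syst. Sci.*, 2015.

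Brown, D. B., Smith, J. E., and Sun, P. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.

Carr, P. Randomization and the American put. *Review of Financial Studies*, 1998.

Daskalakis, C. and Papadimitriou, C. Sparse covers for sums of indicators. *Probab. Theory Relat. Fields*, 2015.

Esparza, J., Kučera, A., and Mayr, R. Model checking probabilistic pushdown automata. *LICS*, 2004.

Esparza, J., Kiefer, S., and Luttenberger, M. Newtonian program analysis. *J. ACM*, 2010.

Etessami, K. and Yannakakis, M. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM*, 2009.

Etessami, K. and Yannakakis, M. Recursive Markov decision processes and recursive stochastic games. *J. ACM*, 2015.

Etessami, K., Wojtczak, D., and Yannakakis, M. Recursive stochastic games with positive rewards. *ICALP*, 2008.

Etessami, K., Stewart, A., and Yannakakis, M. Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations. *Math. Oper. Res.*, 2020.

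Fu, H., Li, J., and Xu, P. A PTAS for a class of stochastic dynamic programs. *ICALP*, 2018.

Gopalan, P., Klivans, A., Meka, R., Štefankovič, D., Vempala, S., and Vigoda, E. An FPTAS for #Knapsack and related counting problems. *FOCS*, 2011.

Graham, D. R. and Leyton-Brown, K. Utilitarian algorithm configuration for infinite parameter spaces. arXiv:2405.18246, 2024.

Graham, D. R., Leyton-Brown, K., and Roughgarden, T. Formalizing preferences over runtime distributions. *ICML*, 2023a.

Graham, D. R., Leyton-Brown, K., and Roughgarden, T. Utilitarian algorithm configuration. *NeurIPS*, 2023b.

Graham, D., Rojas Velez, E., and Leyton-Brown, K. Practical, utilitarian algorithm configuration. arXiv:2510.14683, 2025.

Haase, C. and Kiefer, S. The odds of staying on budget. *ICALP*, 2015.

Håstad, J. Some optimal inapproximability results. *J. ACM*, 2001.

Krasnosel'skii, M. A. *Positive Solutions of Operator Equations*. Noordhoff, 1964.

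Lagoudakis, M. G. and Littman, M. L. Algorithm selection using reinforcement learning. *ICML*, 2000.

Li, J. and Deshpande, A. Maximizing expected utility for stochastic combinatorial optimization problems. *FOCS*, 2011.

Li, J. and Yuan, W. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.

Lovejoy, W. S. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 1991.

## A. Proofs of Theorems

### A.1. Theorem 3.1

It suffices to prove the theorem with loss $7\epsilon$ and extra time $2\epsilon\kappa$, where $1/\epsilon\ge2$ is an integer. Set
$$m=\frac3{\epsilon^3},\qquad k=2m,\qquad \gamma=\frac\epsilon k,\qquad C=\frac{15}\gamma,\qquad H=\Big\lceil\frac2\gamma\ln\frac1\gamma\Big\rceil,$$
$$\delta=\frac{\epsilon^2}{676\,C^3k^3H^2},\qquad R=\frac H\delta,\qquad \zeta=\frac{\gamma^2}{4CR}.$$
The numbers $k$, $C$, $H$, $R$, $1/\gamma$, $1/\delta$ and $1/\zeta$ are integers bounded by a polynomial in $1/\epsilon$.

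**Unit steps.** Multiply all durations and $\kappa$ by $2m$, and rescale $u$ to match. Let $D_0=\varnothing$, and let $D_j$ take one unit of time and then call $D_{\lfloor(j-1)/2\rfloor}$ and $D_{\lceil(j-1)/2\rceil}$. Then $D_j$ runs for exactly $j$ units and needs $O(\log j)$ procedures.

Replace each outcome $(d,Y,Z)$ by a unit step that calls $D_{d-2}$ and then a new procedure, which takes one unit and calls $Y$ and $Z$. Every call now spends one unit of time on its own step. We write $\mathbb E_a$ for the expectation over the pair $(Y,Z)$ drawn by action $a$.

**The clock.** Let $\theta=m/\kappa\le1/2$. Each step independently produces a *tick* with probability $\theta$. A counter starts at $k$ and falls by one at each tick until it reaches $0$. A policy can simulate this clock with its own coins.

A run that halts with counter $r\ge1$ receives the *payoff*
$$v_r=(1-\gamma)^{k-r}\,u\big((k-r)/\theta-\epsilon\kappa\big),$$
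and all other runs receive $0$. The expected number of steps begun with a positive counter is at most $k/\theta$.

**Lemma A.1.** *If the expected payoff of $\sigma$ is within $4\epsilon$ of the best possible, then $\mathbb E_\sigma[u(t-2\epsilon\kappa)]\ge\mathrm{OPT}(u)-7\epsilon$.*

*Proof.* Let $N_j$ count the ticks among the first $j$ tosses of the clock. By Kolmogorov's inequality, with probability at least $1-3/(\epsilon^2m)=1-\epsilon$ we have $|N_j/\theta-j|\le\epsilon\kappa$ for all $j\le3\kappa$.

On this event, a run with $t<\kappa$ has $N_t<k$ and payoff at least $(1-\epsilon)u(t)$. So the best expected payoff is at least $\mathrm{OPT}(u)-2\epsilon$.

On the same event, a run that halts with $N_t<k$ has $t<3\kappa$, and hence has payoff at most $u(t-2\epsilon\kappa)$. So $\mathbb E_\sigma[u(t-2\epsilon\kappa)]$ is at least the expected payoff of $\sigma$ minus $\epsilon$. ∎

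**Menus.** For $W\in\mathbb R^k$ we put $W_r=0$ when $r\le0$. The payoff vector $v$ lies in the cone
$$\mathcal C=\{W:\ 0\le W_{r-1}\le(1-\gamma)W_r\text{ for }1\le r\le k\}.$$
For a probability vector $\lambda$ on $\{0,\dots,k\}$, regarded as the law of a number of ticks, write
$$(\lambda W)_r=\sum_j\lambda_jW_{r-j},\qquad p(\lambda)=1-\lambda_0 .$$

A *menu* is a nonempty compact set $\Lambda$ of such vectors. Its *menu operator* is $T(W)_r=\max_{\lambda\in\Lambda}(\lambda W)_r$, and its *size* is $|T|=\min_{\lambda\in\Lambda}p(\lambda)$. We identify and compare operators by their values on $\mathcal C$. These values determine the size, since $T(W)_1=(1-|T|)W_1$. We write $I$ for the identity.

**Lemma A.2.** *Let $T$ be a menu operator and $W\in\mathcal C$.*

1. *$T$ is monotone, convex and 1-Lipschitz in the maximum norm, and maps $\mathcal C$ into $\mathcal C$.*
2. *$(1-|T|)W\le T(W)\le(1-\gamma|T|)W$. If $W_r>0$, every $\lambda$ attaining $T(W)_r$ has $p(\lambda)\le|T|/\gamma$.*
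3. *Menu operators are closed under finite maxima, convex combinations, increasing limits and composition.*
4. *If $s=1$, or if $0<s<1$ and $s\ge|T|/\gamma$, then $T^{[s]}=I-(I-T)/s$ is a menu operator of size $|T|/s$.*

*Proof.* Part 1 holds for each map $W\mapsto\lambda W$ and passes to maxima. Part 2 follows from
$$(1-p(\lambda))W_r\le(\lambda W)_r\le(1-\gamma p(\lambda))W_r .$$

For part 3, the first three operations correspond to unions, weighted sums, and closures of unions of menus. For a composition, draw $j$ from a member of the outer menu, and then add a draw from a member of the inner menu that may depend on $j$. Cap the total at $k$.

For part 4 with $s<1$, part 2 lets us delete every $\lambda$ with $p(\lambda)>s$. Let $e_j$ be the point mass at $j$. Replace each remaining $\lambda$ by $e_0+(\lambda-e_0)/s$, which is a probability vector. ∎

Consider the number of ticks during a call to $X$, capped at $k$. Let $T_X^*$ be the operator whose menu is the closure of the set of its laws under all policies. A call that never returns almost surely has infinitely many ticks, so the best expected payoff is $T^*_{X_0}(v)_k$.

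Put $T^*_\varnothing=I$ and $(UW)_r=(1-\theta)W_r+\theta W_{r-1}$. Conditioning on the first step and then on the first subcall gives
$$T_X^*\le\max_a\,U\,\mathbb E_a\big[T_Y^*\circ T_Z^*\big].\tag{1}$$

**Weights.** Let $h_X=|T^*_X|$, the least probability of a tick during $X$, and write $y\oplus z=y+z-yz$. For every action $a$,
$$\theta\le h_X\le\theta+(1-\theta)\mathbb E_a[h_Y\oplus h_Z].$$
Also, $1-h_X$ is the maximum halting probability in the template where a tick sends the run into an infinite loop.

We use the following theorem of Etessami et al. (2020). For a context-free template, in time polynomial in its size and in $j$, one can compute all maximum halting probabilities to within $2^{-j}$. One can also compute a choice of one action per procedure that attains all of them to within $2^{-j}$.

We can therefore compute rationals $\eta_X$ with $|\eta_X-h_X/2|\le\theta/8$, and a *default policy* under which $X$ ticks with probability at most $h_X+\theta/8\le3\eta_X$. Put $\eta_\varnothing=0$. For every procedure $X$ and action $a$,
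$$\max\{\theta,\eta_X\}\le h_X\le3\eta_X,\qquad \eta_X\le\theta+(1-\theta)\mathbb E_a[\eta_Y\oplus\eta_Z].\tag{2}$$
For the last inequality, $(y/2)\oplus(z/2)\ge(y\oplus z)/2$ shows that the right side is at least $h_X/2+\theta/2-\theta/4$.

**The relaxation.** Call a family $(T_X)$ of menu operators *admissible* if $T_\varnothing=I$, $T_X\ge T_X^*$ and $|T_X|\ge\eta_X$. Such a family has $|T_X|\le3\eta_X$. Set
$$s_Z=\min\{1,\eta_Z/\delta\},\qquad b_Z=\lceil\eta_Z/\delta\rceil .$$
Since $\delta\le\gamma/3$, Lemma A.2 shows that $T_Z^{[s_Z]}$ is a menu operator for every admissible family and every $Z\ne\varnothing$.

Let $\mathcal N$ be the grid of vectors $g$ with $g_r=(1-\gamma)^{k-r}w_r$, where $w_1\le\dots\le w_k$ are multiples of $\zeta$ in $[0,1]$. Rounding the $w_r$ down takes any $W\in\mathcal C\cap[0,1]^k$ to a point $\lfloor W\rfloor\in\mathcal N$ with $W-\zeta\le\lfloor W\rfloor\le W$.

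We define admissible families $T^i$ and $S^i$ by downward induction on an integer $i\ge0$, called the *height*.

- For $i\ge R$, the menu of $T^i_X$ is the single vector $(1-\eta_X,\eta_X,0,\dots,0)$. This family is admissible because $\eta_X\le h_X$.
- Given $T^i_X$, the menu of $S^i_X$ consists of all $\lambda$ such that $p(\lambda)\ge\eta_X$ and, for all $g\in\mathcal N$ and all $r$, the number $(\lambda g)_r$ is at most $T^i_X(g)_r$ rounded up to a multiple of $\theta\zeta$. We put $S^i_\varnothing=I$. Each menu contains that of $T_X^i$, so $S^i$ is admissible.
- For $i<R$, we let $T^i$ be the limit of $T^*,\Phi(T^*),\Phi(\Phi(T^*)),\dots$, where
$$\Phi(T)_X=\max_a\,U\,\mathbb E_a\Big[(1-s_Z)\,T_Y+s_Z\,S_Y^{i+b_Z}\circ T_Z^{[s_Z]}\Big].\tag{3}$$
The second term is omitted when $Z=\varnothing$, and $\Phi(T)_\varnothing=I$.

**Lemma A.3.** *For $i<R$ this limit exists, is admissible, and satisfies $T^i=\Phi(T^i)$. For every $i$, every $W\in\mathcal C\cap[0,1]^k$, and $g=\lfloor W\rfloor$,*
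$$S_X^i(W)-W\le T_X^i(g)-g+C\eta_X\zeta.\tag{4}$$

*Proof.* By Lemma A.2, $\Phi$ is monotone and takes admissible families to families of menu operators. We have $T^*_Z=(1-s_Z)I+s_Z(T_Z^*)^{[s_Z]}$. So (1), the convexity of $T_Y^*$, and $S_Y^{i+b_Z}\ge T_Y^*$ give $\Phi(T^*)\ge T^*$.

For admissible $T$, evaluation at $r=1$ shows that the bracket in (3) has size
$$(1-s_Z)|T_Y|+|T_Z|+|S_Y^{i+b_Z}|\,(s_Z-|T_Z|)\ \ge\ \eta_Y+|T_Z|(1-\eta_Y)\ \ge\ \eta_Y\oplus\eta_Z .$$
Thus $|\Phi(T)_X|\ge\eta_X$ by (2). The iterates are therefore admissible, increasing, and bounded by $I$. Their limit is admissible, and it is a fixed point by continuity.

For (4), a coordinate with $W_r=0$ is trivial. Otherwise let $\lambda$ attain $S^i_X(W)_r$, so that $p(\lambda)\le3\eta_X/\gamma$. Then
$$(\lambda W)_r-W_r\le(\lambda g)_r-g_r+p(\lambda)\zeta\le T_X^i(g)_r-g_r+(\theta+p(\lambda))\zeta,$$
and $\theta+p(\lambda)\le C\eta_X$. ∎

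The limit may converge slowly, but we can compute it directly. The comparison argument below is the usual one for monotone concave maps (Krasnosel'skii, 1964).

**Lemma A.4.** *All vectors $T^i_X(g)$ with $i<R$ and $g\in\mathcal N$ can be computed exactly in time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(n,\log\kappa)$.*

*Proof.* Fix $i$ and $g$, and suppose the greater heights are done. Extend each $S_Y^{i+b_Z}$ to $\mathbb R^k$ by its menu formula. For a family of vectors $x=(x_X)$, with $x_\varnothing=g$, let
$$\Phi_g(x)_X=\max_aU\,\mathbb E_a\Big[(1-s_Z)x_Y+s_ZS_Y^{i+b_Z}\big(g-(g-x_Z)/s_Z\big)\Big].$$
This map is monotone and convex, and $T^i(g)$ is a fixed point. We claim that $T^i(g)$ is the least nonnegative solution of $x\ge\Phi_g(x)$.

The map $G(L)=g-\Phi_g(g-L)$ is monotone and concave, with $G(0)_X\ge g-Ug\ge\theta\gamma g$. Given a nonnegative solution $x$, put $L=g-x$ and $L^*=g-T^i(g)$. Then $L\le G(L)$ and $L^*=G(L^*)$.

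Where $g_r>0$ the entries of $L^*$ are positive, and where $g_r=0$ we have $L\le0=L^*$. So there is a least $c\ge1$ with $L\le cL^*$. If $c>1$, then
$$L\le G(cL^*)\le cL^*-(c-1)G(0).$$
This is strictly below $cL^*$ wherever $g_r>0$, contradicting the minimality of $c$. The claim follows.

Each menu of $S$ is a polytope of dimension at most $k$ with $2^{\mathrm{poly}(1/\epsilon)}$ constraints. Because of the rounding, its coefficients have polynomial bit length at every height. We enumerate its $2^{\mathrm{poly}(1/\epsilon)}$ vertices and introduce an auxiliary variable for each value of $S$. Minimizing the sum of the entries of $x$, subject to $x\ge0$ and $x\ge\Phi_g(x)$, is then a linear program. We solve $R|\mathcal N|$ such programs. ∎

**The policies.** A call is described by $c=(X,i,g)$, where $(i,g)$ is its label. Write $x_c=T^i_X(g)$. Suppose that a nonempty call begins with counter $r\ge1$.

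If $g_r\le\gamma$, it is a *default call*, and the default policy handles it together with all its descendants. We do not count those descendants as separate default calls.

Otherwise it is an *ordinary call*. It takes an action attaining coordinate $r$ of (3) at $g$, and draws $(Y,Z)$. Write $s=s_Z$, $W^0=g$ and $W^1=(T^i_Z)^{[s]}(g)$. The subcalls are as follows.

- With probability $1-s$, the first subcall is $Y^0=(Y,i,g)$.
- With probability $s$, the first subcall is $Y^1=(Y,i+b_Z,\lfloor W^1\rfloor)$, and we call it *marked*.
- The second subcall is $(Z,i,g)$, which we abbreviate to $Z$.

Once the counter reaches $0$, we use the default policy. The list in Theorem 3.1 has one policy for each initial call $(X_0,0,g)$ with $g\in\mathcal N$. For the utility function $u$ we use $g=\lfloor v\rfloor$.

We have $W^1\le(1-\gamma\eta_Z/s_Z)g$ and $\eta_Z/s_Z=\max\{\delta,\eta_Z\}\ge\delta b_Z/2$. So every label that arises satisfies $g\le e^{-\gamma\delta i/2}$ in each coordinate, and we consider only such labels. Ordinary calls therefore have $i<R$, and all heights are below $R+1/\delta\le2R$.

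Let $K_c(r,r')$ be the probability that call $c$, begun with counter $r$, leaves the counter at $r'$. A call that never returns leaves it at $0$. Empty calls have $K_c=I$.

**Lemma A.5.** *For $r\ge1$, the probability $1-K_c(r,r)$ of a tick during $c=(X,i,g)$ lies in $[\eta_X,C\eta_X]$.*

*Proof.* The lower bound holds under any policy, by (2). For the upper bound, fix $r$. For $i<R$, set
$$M_i=\frac3\gamma\Big(1+\frac1{2R}\Big)^{R-i}\in\Big[\frac3\gamma,\frac5\gamma\Big].$$
For an ordinary call, define $\ell_c\in[\gamma\eta_X,3\eta_X]$ by $(x_c)_r=(1-\ell_c)g_r$, and put $z_c=\min\{1,M_i\ell_c\}$. Put $z_c=\min\{1,3\eta_X\}$ for a default call, and $z_c=\ell_c=0$ for an empty one. In all cases,
$$\min\{1,3\eta_X\}\le z_c\le C\eta_X .$$
We show that the tick probability is at most $z_c$. This is already known for default calls.

Consider an ordinary call and an outcome $(Y,Z)$. If $Z\neq\varnothing$, Lemma A.2 lets us write
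$$S_Y^{i+b_Z}(W^1)_r=(1-\ell')W^1_r\quad\text{with}\quad\gamma\eta_Y\le\ell'\le\min\{1,3\eta_Y\}.$$
We claim that $z_{Y^1}\le M_i\ell'$. This is immediate if $Y^1$ is default or empty. Otherwise $g'=\lfloor W^1\rfloor$ has $g'_r>\gamma$, and (4) gives
$$\ell_{Y^1}g'_r\le\ell'(g'_r+\zeta)+C\eta_Y\zeta .$$
Hence $\ell_{Y^1}\le\ell'(1+2C\zeta/\gamma^2)=\ell'(1+1/(2R))$, and the claim follows because $b_Z\ge1$. If $Z=\varnothing$, take $\ell'=0$.

Now $sW_r^1=(s-\ell_Z)g_r$, and coordinate $r-1$ of the bracket in (3) at $g$ is at most $(1-\gamma)g_r$. The fixed-point equation for the chosen action therefore gives
$$\ell_c\ge\theta\gamma+(1-\theta)\,\mathbb E_a\big[(1-s)\ell_{Y^0}+s\ell'+\ell_Z(1-\ell')\big].$$
Let $\bar z=(1-s)z_{Y^0}+sz_{Y^1}$, and note that $\bar z\ge\ell'$. Multiplying by $M_i$ yields
$$M_i\ell_c\ge\theta+(1-\theta)\,\mathbb E_a[\bar z\oplus z_Z].$$
The right side is at most $1$, so it is also at most $z_c$.

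Generate the call tree as though the counter stayed at $r$, with default calls as leaves. If the real call has a tick, then so does this tree. By the last inequality and induction on $j$, the probability of a tick in the first $j$ levels is at most $z_c$. Let $j\to\infty$. ∎

The next lemma is the main estimate. It says that marks have a bounded total squared effect on the behaviour of calls.

For an ordinary call, let $r_1$ be the counter after its own step and $r_2$ the counter after its first subcall. Put
$$\Delta=\big\|K_{Y^1}(r_1,\cdot)-K_{Y^0}(r_1,\cdot)\big\|_2 .$$
Terms containing $\Delta$ are taken to be zero if $Y$ or $Z$ is empty. Let $\Sigma[\,\cdot\,]$ denote the expected sum of a quantity over all ordinary calls in a run that have $r_1\ge1$.

**Lemma A.6.** *We have*
$$\Sigma[s\eta_Y]\le2kR,\qquad\Sigma[\eta_Y\eta_Z]\le2kH,\qquad\Sigma\big[s(1-s)\Delta^2/\eta_Y\big]\le36\,C^3kH .$$

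*Proof.* A marked call to $Y$ contains a tick with probability at least $\eta_Y$. Charge its height increment $b_Z$ to its first tick, if it has one. The calls containing any one tick are nested, so their increments sum to at most $2R$. At most $k$ ticks are charged. Hence $\Sigma[s\,b_Z\eta_Y]\le2kR$. This gives the first bound, and it gives the second because $\eta_Z\le\delta s\,b_Z$.

For the third bound, consider a nonempty call $c$ to $X$ with counter $r\ge1$. Define its mass, displacement and potential by
$$\mu=\eta_X,\qquad y=K_c(r,\cdot)-e_r,\qquad\psi=\|y\|_2^2/\mu+4C^2\mu .$$
All three are zero for an empty call or when $r=0$. By Lemma A.5, $\|y\|_2\le2C\mu$, so $0\le\psi\le8C^2\mu$.

Fix an ordinary call, and use subscripts $1$ and $2$ for its random subcalls, which begin with counters $r_1$ and $r_2$. Adding up the changes of the counter gives
$$y=\theta(e_{r-1}-e_r)+\mathbb E[y_1+y_2].\tag{5}$$

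Let $D=\mathbb E[\mu_1+\mu_2]-\mu$. By (2), $\mathbb E[\eta_Y+\eta_Z]\ge\eta_X-\theta$. The event $r_1=0$ has probability at most $\theta$. Given $(Y,Z)$ and $r_1\ge1$, the event $r_2=0$ has probability at most $C\eta_Y$. Thus
$$D\ge-3\theta-C\,\mathbb E[\eta_Y\eta_Z;\,r_1\ge1].\tag{6}$$

Put $\rho=y/\mu$. For each subcall,
$$\psi_j=2\rho\cdot y_j+\big(4C^2-\|\rho\|_2^2\big)\mu_j+\|y_j-\mu_j\rho\|_2^2/\mu_j ,$$
where the last term is zero if $\mu_j=0$. For $j=2$ we drop this term. For $j=1$, condition on $(Y,Z)$ and on a value $r_1\ge1$. The expectation of $\|y_1-\mu_1\rho\|_2^2$ over the mark is at least the variance $s(1-s)\Delta^2$. Using (5), (6) and $\|\rho\|_2\le2C$, we get
$$\mathbb E[\psi_1+\psi_2]-\psi\ \ge\ \mathbb E\Big[\frac{s(1-s)\Delta^2}{\eta_Y}-4C^3\eta_Y\eta_Z;\ r_1\ge1\Big]-(8C+12C^2)\theta .$$

Sum this over all ordinary calls, whose expected number is at most $k/\theta$. The left side telescopes to the expected total potential of the default calls, minus the potential of the initial call. Default calls are disjoint in time, and each ticks with probability at least its mass. So their expected total potential is at most $8C^2k$. Therefore
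$$\Sigma\big[s(1-s)\Delta^2/\eta_Y\big]\le8C^2k+(8C+12C^2)k+8C^3kH\le36\,C^3kH.\qquad∎$$

We can now show that the policy almost achieves the value of the relaxation.

**Lemma A.7.** *For every initial call $c=(X_0,0,g)$, we have $(K_cg)_k\ge(x_c)_k-3\epsilon$.*

*Proof.* For any call $c=(X,i,g)$, define the error vector $\xi_c=x_c-K_cg$. For a default call,
$$(\xi_c)_r\le(1-K_c(r,r))\,g_r\le\gamma\,(1-K_c(r,r)).$$
So the expected total error of the default calls in a run is at most $\gamma k=\epsilon$.

For an ordinary call, put $g'=\lfloor W^1\rfloor$. Lemma A.5 gives $(K_{Y^1}-I)g'\le(K_{Y^1}-I)W^1+C\eta_Y\zeta$. Together with (4), this yields
$$S_Y^{i+b_Z}(W^1)\le K_{Y^1}W^1+\xi_{Y^1}+2C\eta_Y\zeta .$$
We also have $x_{Y^0}=K_{Y^0}W^0+\xi_{Y^0}$.

Let $\bar K=(1-s)K_{Y^0}+sK_{Y^1}$. Since $(1-s)W^0+sW^1=x_Z=K_Zg+\xi_Z$,
$$(1-s)K_{Y^0}W^0+sK_{Y^1}W^1=\bar KK_Zg+\bar K\xi_Z+s(1-s)(K_{Y^1}-K_{Y^0})(W^1-W^0).$$
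When $0<s<1$ we have $\|W^1-W^0\|_\infty\le3\eta_Z/s=3\delta$. So coordinate $r_1$ of the last term is at most $3\delta\sqrt k\,s(1-s)\Delta$.

Substitute these bounds into the fixed-point equation for the chosen action, and subtract $(K_cg)_r=\mathbb E[(\bar KK_Zg)_{r_1}]$. Writing $\xi_1,\xi_2$ for the error vectors of the two subcalls, we obtain
$$(\xi_c)_r\le\mathbb E\big[(\xi_1)_{r_1}+(\xi_2)_{r_2}\big]+\mathbb E\big[3\delta\sqrt k\,s(1-s)\Delta+2C\zeta\,s\eta_Y;\ r_1\ge1\big].$$

Apply this repeatedly, starting from the initial call. The remainder at depth $j$ tends to zero, because errors are bounded by $1$ and the expected number of calls with a positive counter is finite. By Cauchy–Schwarz and Lemma A.6, the error of the initial call is at most
$$\epsilon+3\delta\sqrt k\,\sqrt{36C^3kH\cdot2kR}+4C\zeta kR\ \le\ \epsilon+26(Ck)^{3/2}H\sqrt\delta+k\gamma^2\ \le\ 3\epsilon.\qquad∎$$

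*Proof of Theorem 3.1.* Lemma A.4 gives the running time. For $g=\lfloor v\rfloor$, Lemma A.7 and admissibility show that the policy has expected payoff
$$(K_cv)_k\ge(K_cg)_k\ge T^0_{X_0}(g)_k-3\epsilon\ge T^*_{X_0}(v)_k-\zeta-3\epsilon .$$
Since $\zeta\le\epsilon$, Lemma A.1 completes the proof. ∎

### A.2. Corollaries 3.2 and 3.3

*Proof of Corollary 3.2.* Choose a rational, piecewise linear utility function $\tilde u$ that is uniformly within $\epsilon/4$ of $u$ and has an integer captime $b$. Let $L$ be its Lipschitz constant. Apply Theorem 3.1 to $\tilde u(t/\kappa_0)$, with $\kappa=b\kappa_0$ and accuracy $\epsilon'=\epsilon/(2+2Lb)$. Removing the extra time costs at most $Lb\epsilon'$. The total loss under $u$ is at most $\epsilon/2+(1+Lb)\epsilon'=\epsilon$. ∎

*Proof of Corollary 3.3.* Runtimes are integers, so it suffices to consider integers $0\le x<\kappa$. Consider the finite zero-sum game in which we choose a listed policy $\sigma$, an opponent chooses $x$, and we receive $F_\sigma(x+\epsilon\kappa)-F_\pi(x)$.

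A mixed strategy of the opponent defines the utility function $u(t)=\Pr(x\ge t)$, which has captime $\kappa$. By Theorem 3.1 we have a response worth at least $-\epsilon$. The minimax theorem gives the required mixture. ∎

### A.3. Theorem 4.1

Write $\mu\approx_{\epsilon,\tau}\nu$ if every monotone $f:\mathbb R\to[0,1]$ satisfies
$$\mathbb E_\mu f\le e^\epsilon\mathbb E_\nu f+\tau\qquad\text{and}\qquad\mathbb E_\nu f\le e^\epsilon\mathbb E_\mu f+\tau .$$
It is enough to check indicators of half-lines. The relation is preserved by convolution with a common distribution and by mixing with common weights. If $j\epsilon\le1$, a chain of $j$ such relations gives $\approx_{j\epsilon,3j\tau}$.

**Lemma A.8.** *Given an explicit rational distribution $\mu$ on $\{0,\dots,D\}$ and rationals $\epsilon,\tau\in(0,1)$, we can compute a distribution $\nu$ on the same set, with $\mathrm{poly}(\log D,1/\epsilon,\log(1/\tau))$ atoms, such that*
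$$\mu^{*N}\approx_{\epsilon,\tau}\nu^{*N}\quad\text{for every }N\ge0 .$$
*The time is polynomial in the input length and $1/\epsilon$.*

*Proof.* Call a distribution with quantile function $Q$ *balanced* if, for some $w>0$, its support has diameter at most $2w$ and $Q(1-v)-Q(v)\ge w$ for almost all $v<1/2$.

*Reduction to balanced distributions.* For any $\mu$, the intervals $[Q(v),Q(1-v)]$ with $v<1/2$ are nested. Group the values of $v$ according to whether this interval has length $0$ or length in $[2^j,2^{j+1})$. Each group, together with its reflection, defines a component of $\mu$ that is a point mass or is balanced.

So $\mu$ is a mixture of $J=O(\log(D+2))$ such components. Conditioned on the number of draws from each, a sum of $N$ draws is a convolution of their powers. It therefore suffices to treat each balanced component with parameters $\epsilon/J$ and $\tau/(3J)$. From now on we assume that $\mu$ is balanced.

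*Construction.* Set
$$L=\lceil\ln(3/\tau)\rceil,\qquad N_0=\lceil2304L^3/\epsilon^2\rceil,\qquad\alpha=\epsilon/N_0,\qquad\tau'=\tau/(3N_0).$$
Cut $(0,1)$ at $1/2$, at the points $\tau'(1+\alpha)^j<1/2$ for $j\ge0$ and their reflections, and wherever $Q$ crosses a multiple of $\alpha w$. This gives polynomially many cells.

On each cell, replace $Q$ by the nondecreasing function that has the same integral and takes only the least and greatest values of $Q$ on that cell. The result $Q'$ is the quantile function of $\nu$. It has the same mean as $Q$, and $|Q-Q'|\le\alpha w$.

*Small powers.* For every $x$, the numbers $F_\mu(x)$ and $F_\nu(x)$ lie in the closure of one cell. A cell $(a,b)$ has length at most $\alpha\min\{a,1-b\}+\tau'$. Hence $\mu\approx_{\alpha,\tau'}\nu$. Replacing one factor at a time proves the claim for $N\le N_0$.

*Large powers.* Let $N>N_0$ and $\beta=\epsilon/(3\sqrt{NL})$, and take independent uniform variables $V_1,\dots,V_N$. Form $V'_j$ by reflecting $V_j$ to $1-V_j$ with probability $\beta$ when $V_j>1/2$, and leaving it unchanged otherwise. Let $\chi_j=1$ if $V'_j<1/2$ and $\chi_j=-1$ otherwise. Then $V'$ has density $\prod_j(1+\beta\chi_j)$, and $\mathbb E\chi_j=\beta$.

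Each of the following fails with probability at most $e^{-L}$.

1. At least $\beta N/4$ reflections occur. This follows from the Chernoff bound and $\beta N\ge16L$.
2. $\sum_j(Q(V_j)-Q'(V_j))\le\alpha w\sqrt{2NL}$. This follows from Hoeffding's inequality.
3. The density at $V'$ is at most $\exp(\beta^2N+\beta\sqrt{2NL})\le e^\epsilon$. This also follows from Hoeffding's inequality.

Each reflection lowers $Q$ by at least $w/2$, and $\beta Nw/8\ge\alpha w\sqrt{2NL}$. So the first two events imply $\sum_jQ(V_j')\le\sum_jQ'(V_j)$. For nonincreasing $f$ we conclude that
$$\mathbb Ef\Big(\sum_jQ'(V_j)\Big)\le\mathbb Ef\Big(\sum_jQ(V'_j)\Big)+2e^{-L}\le e^\epsilon\,\mathbb Ef\Big(\sum_jQ(V_j)\Big)+\tau .$$
A reflection also lowers $Q'$ by at least $(1-2\alpha)w\ge w/2$, so we may exchange $Q$ and $Q'$. Reflecting upward instead handles nondecreasing $f$. ∎

A *circuit* has point masses on nonnegative integers as inputs. Each gate is the convolution, or a rational mixture, of two earlier gates.

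**Lemma A.9.** *Given a recursive algorithm, $\kappa$ and $\tau$, we can build a circuit in time $\mathrm{poly}(n,\log\kappa,\log(1/\tau))$ whose output, capped at $\kappa$, is within total variation distance $\tau$ of the law of $\min\{t,\kappa\}$.*

*Proof.* A halting run corresponds to a finite call tree. Give each node the type $(q,X,q')$, recording its procedure and the register values at entry and at return. A tree contributes a point mass at its total duration, weighted by the product of its step probabilities.

The Strahler number of a leaf is $0$. That of any other node is the maximum over its children, plus one if two children attain this maximum. A tree with Strahler number $j$ has at least $2^j$ nodes. Put $L=\lceil\log_2\kappa\rceil$.

We build vectors $G_0,\dots,G_L$ of measures, indexed by types, using convolution as multiplication. Let $B_0$ collect the leaves. For $j\ge1$, let $B_j$ collect the nodes with two children, both drawn from $G_{j-1}$. Let the matrix $M_j$ collect the nodes that have one distinguished child, whose type is the column index, and whose other child is absent or drawn from $G_0+\dots+G_{j-1}$. Set
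$$G_j=\sum_{l<2^L}M_j^{\,l}B_j=\prod_{l<L}\big(I+M_j^{2^l}\big)\,B_j .$$

A tree decomposes uniquely by following, from the root, the child with the same Strahler number for as long as there is one. So each tree is counted at most once, and every tree with fewer than $\kappa$ nodes is counted. Summing over $j$ and the final register value gives a measure of mass at most $1$. It agrees with the law of $t$ below $\kappa$, because every step takes at least one unit of time. Repeated squaring computes it with $S=\mathrm{poly}(n,\log\kappa)$ additions and convolutions.

Delete the zero measures and normalize the others, so that additions become mixtures. Add a last mixture that places the missing mass at $\kappa$.

It remains to round the mixture weights. The masses involve only sums and products of positive numbers. Floating-point arithmetic with $B$-bit mantissas therefore gives them relative error $2^{O(S)-B}$, with exponents of polynomial length. We obtain $B$-bit mixture weights with additive error $2^{O(S)-B}$. A draw from the circuit uses $2^{O(S)}$ mixture choices, so $B=O(S+\log(1/\tau))$ suffices. ∎

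*Proof of Theorem 4.1.* Build the circuit of Lemma A.9 with error $\tau/2$, and let $S$ be its size. All its values are at most some $D$ of polynomial bit length. Put $\epsilon'=\epsilon/(4S)$ and $\tau'=\tau/(24S)$.

Process the gates in order. At each gate, compute the mixture or convolution of the lists stored at its two inputs, and apply Lemma A.8 with $\epsilon'$ and $\tau'$. Then round the weights to a fixed polynomial number of bits, with total variation error at most $2^{-S}\tau'$. This takes polynomial time.

To bound the error, make these replacements in the circuit one at a time. Unfold the current circuit into a tree, treating the gate being replaced as a leaf, and condition on all mixture choices. The output is then the sum of some number $N\le2^S$ of independent draws from that gate and an independent remainder.

So each compression and each rounding changes the output by one relation $\approx_{\epsilon',\tau'}$. The chain of at most $2S$ relations gives $\approx_{\epsilon/2,\tau/4}$, and capping at $\kappa$ preserves this. Finally we include the initial error $\tau/2$. Assuming without loss of generality that $\epsilon\le1/2$, we have $e^{\epsilon/2}\le1+\epsilon\le3/2$, which gives the stated bound. ∎

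### A.4. Theorem 5.1

The first two reductions use the stack to make the policy commit to an assignment. The procedure $X_i$, for $1\le i\le N$, has actions $b\in\{0,1\}$. Action $b$ takes one unit of time and calls $X_{i+1}$ and then $P_{i,b}$. All $N$ choices are thus made before any $P_{i,b}$ runs.

*Proof of part 1.* We reduce from Max-Cut on $N$ vertices, with $X_{N+1}=\varnothing$. Put $M=20N^3$ and $p=1/(100N^3)$. Assign to the $2N$ pairs $(i,b)$ the distinct numbers
$$a_{i,b}\in\{M+j+4Nj^2:1\le j\le2N\}\subset(M,2M).$$
The sum of two distinct such numbers determines $j+j'$ and $j^2+j'^2$, and hence determines the pair.

The procedure $P_{i,b}$ takes one unit plus a delay. The delay is $a_{i,b}$ with probability $p$, is $6M-a_{i,b}$ with probability $p$, and is zero otherwise. The runtime is $2N+S$, where the total delay $S$ is below $B=5MN$ and has mean $6MNp$ under every assignment.

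Let $\chi(x)=1$ if $x=a_{i,b}+a_{i',b'}$ for an edge $ii'$ and $b\ne b'$, and let $\chi(x)=0$ otherwise. Define
$$u(2N+x)=\frac{B-x+\chi(x)}{B}\qquad(x=0,\dots,B),$$
with $u=1$ earlier and $u=0$ later. This function is nonincreasing.

Unless at least three delays are nonzero, $\chi(S)=1$ exactly when the two ends of a cut edge take their smaller nonzero delays. Three or more delays are nonzero with probability at most $(2Np)^3/6=p^2/75$. So an assignment that cuts $c$ edges has
$$B\,\mathbb E[u(t)]-B+6MNp\ \in\ c\,p^2(1-2p)^{N-2}+\big[0,\ p^2/75\big].$$
Since $(1-2p)^{N-2}\ge0.98$, an estimate of $\mathrm{OPT}(u)$ within $p^2/(4B)$ determines the maximum cut. ∎

*Proof of part 2.* It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $0.9$ fraction of the clauses can be satisfied (Håstad, 2001).

Let $X_{N+1}$ write the index of a uniformly random clause to the register. Let $P_{i,b}$ overwrite the register with the value "satisfied" if setting variable $i$ to $b$ satisfies that clause. The initial procedure calls $X_1$ and then a final procedure, which returns if the register holds "satisfied" and otherwise loops forever. All steps take one unit, so all halting runs have the same length. The halting probability is the fraction of clauses satisfied. ∎

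*Proof of part 3.* Take a knapsack instance with $N$ items, positive integer weights $a_i$ and values $c_i$, and capacity $A$. Put $t_i=(N+3)c_i$.

The algorithm tosses a fair coin for each item. On heads it spends $t_i+a_i$ units of time. On tails it performs $t_i$ unit steps, each of which enters an infinite loop with probability $1/2$. By doubling, this needs only $O(\log t_i)$ procedures.

A halting run takes a fixed time $t_0$ plus the total weight of the items that came up heads. Let $c^*$ be the least total value left out by a feasible packing. For $\kappa=t_0+A+1$,
$$2^{-N}\,2^{-(N+3)c^*}\le\Pr(t<\kappa)\le2^{-(N+3)c^*}.$$
These ranges remain disjoint for different values of $c^*$ when widened by a factor of 2 on each side. So a factor-2 approximation determines $c^*$. ∎
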